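\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ERLs}{$\mbox{\rm ERL}^*$}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wand}{\mathbin{-\hspace{-0.1cm}\ast}}
\newcommand{\EG}{\mathbf{E}_G}
\newcommand{\CG}{\mathbf{C}_G}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\BX}{\operatorname{Box}}
\newcommand{\norm}[2]{\lVert #1\rVert_{#2}}

\title{The Depth of Common Knowledge in Finitely Generated Models of ERL$^*$:\\ Classification and Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the epistemic resource logic \ERLs\ of Galmiche, Kimmel, and Pym, each agent's indistinguishability relation is compatible with the composition of resources. We determine how many iterations of `everyone knows' are needed to reach common knowledge in models whose resource monoid is finitely generated and whose atoms are Presburger-definable. For every formula, the number needed at resources of size at most $N$ is $\Theta(1)$, $\Theta(\log N)$, or $\Theta(N^{1/j})$ for a positive integer $j$. The rate is computable, and every rate occurs with two agents. In particular, it is decidable for these models whether common knowledge is reached at a finite level. Without compatibility, this is undecidable. The proofs rest on a description, up to constant factors, of the distance in any undirected Presburger graph on $\N^k$ whose edges are preserved by adding resources. This description also classifies parallel time and context switching in reversible Petri nets.
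\end{abstract}

\section{Introduction} \label{sec:intro}

Many systems are built from a few kinds of resource, each available in any quantity: keys in an access control system, messages in a network, credits in an account. Such a system has infinitely many states, and each participant sees only part of the current one. Whether the participants can act together depends on what they know about one another's knowledge.

The logic of bunched implications, BI \cite{OP99}, and its Boolean variant \cite{IO01} describe resources as the elements of a partial commutative monoid $(R,\bullet,e)$. Galmiche, Kimmel, and Pym \cite{GKP19} add an equivalence relation $\sim_a$ for each agent $a$, and obtain the epistemic resource logic ERL. Their security models use the variant \ERLs, which requires \emph{compatibility}:
\[
  \mbox{if $r\sim_a r'$ and $r\bullet s$ is defined, then $r'\bullet s$ is defined and $r\bullet s\sim_a r'\bullet s$.}
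\]
They list the model theory of these logics among the topics for further study.

Their treatment of joint access raises a basic question of this kind. To combine the capabilities of several agents, they introduce an omnipotent agent $o$, for whom everything is possible that is possible for some agent. This is achieved when $\sim_o$ contains every $\sim_a$. The least such equivalence relation is the one that interprets \emph{common knowledge}. Common knowledge of $\phi$ in a group $G$, written $\CG\phi$, is the conjunction of all the levels
\[
  \EG\phi,\quad \EG^2\phi,\quad \EG^3\phi,\quad\ldots,
\]
where $\EG$ means `everyone in $G$ knows'. How many of these levels are needed? Can we tell whether finitely many suffice?

The difference between the finite levels and their limit is central to the theory of coordination \cite{HM90}. In a finite system, some finite level always suffices \cite{FI86}. The same holds when the agents' relations commute \cite{BFMT23}. In Rubinstein's electronic mail game \cite{Rub89}, by contrast, $N$ messages yield about $N$ levels of knowledge and never yield common knowledge. For infinite systems given by arbitrary Presburger relations, the question is undecidable (Proposition~\ref{prop:undec}).

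We show that compatibility leads to a complete answer. Consider a model of \ERLs\ with a finitely generated monoid and Presburger-definable atoms, and any formula $\phi$. The number of levels needed at resources of size at most $N$ grows, up to constant factors, like one of
\[
  1,\qquad \log N,\qquad \ldots,\qquad N^{1/3},\qquad N^{1/2},\qquad N .
\]
An algorithm determines which, and all of these rates occur. Thus $\log\log N$, $(\log N)^2$, and $N^{2/3}$ are impossible, whatever the number of agents and however the connectives are nested in $\phi$.

The closest earlier work concerns commutative semigroups and Petri nets. Congruences on $\N^k$ are Presburger-definable \cite{ES69,Tai68}. This describes common knowledge and each single level, but not the convergence of the levels. Leroux \cite{Ler19} proves that mutually reachable markings of a Petri net are joined by runs of linear length, which gives a linear upper bound on distances here. Stanley and Windisch \cite{SW18} obtain a constant bound on the fibres of an integer matrix when the moves of a Markov basis may be scaled freely. This is an instance of our first rate. There are also asymptotic classifications of the \emph{longest} runs of vector addition systems \cite{BCKNVZ18,Zul20}. Our problem concerns \emph{shortest} paths to an arbitrary definable target, where a single step may move any number of tokens.

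Our main tool is a description of these distances for all pairs of states, however different the magnitudes of their coordinates. We attach a norm to each state and use it to approximate balls by sets defined by linear inequalities. The idea of comparing balls with boxes comes from the geometry of vector fields \cite{NSW85}. The rates then follow from the theorem of Bogart, Goodrick, and Woods on parametric Presburger arithmetic \cite{BGW17}.

Section~\ref{sec:logic} defines the logic and states the two main results. Section~\ref{sec:properties} translates models into graphs on $\N^k$ and describes their components. Section~\ref{sec:modelling} realizes every rate and shows that compatibility is needed. Section~\ref{sec:metric} proves that boxes are sound and complete for distance, and derives the classification. The proofs of the longer lemmas are in the appendices.

\section{An epistemic resource logic with common knowledge} \label{sec:logic}

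Fix a finite set $A$ of agents and a finite set $Res$ of local resources, containing $e$. We extend the language of \cite{GKP19} by an operator $\CG$ for each non-empty $G\subseteq A$:
\[
 \phi ::= \mathrm{P} \mid \mathrm{I} \mid \neg\phi \mid \phi\wedge\phi \mid \phi\ast\phi \mid \phi\wand\phi \mid \mathbf{L}_a^s\phi \mid \mathbf{M}_a^s\phi \mid \CG\phi .
\]
Here $\mathrm{P}$ is an atom, $a\in A$, and $s\in Res$.

\begin{definition}[Model]
A \emph{model of ERL} consists of a partial commutative monoid $(R,\bullet,e)$ with $Res\subseteq R$, an equivalence relation $\sim_a$ on $R$ for each $a\in A$, and a set $V(\mathrm{P})\subseteq R$ for each atom. It is a \emph{model of \ERLs} if every $\sim_a$ is compatible with $\bullet$.
\end{definition}

Let $d_G(r,r')\in\N\cup\{\infty\}$ be the least length of a chain from $r$ to $r'$ in which each link belongs to $\sim_a$ for some $a\in G$.

\begin{definition}[Satisfaction]
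Atoms and Boolean connectives are interpreted classically. In the following clauses, only defined compositions are considered:
\[
\begin{array}{lcl}
r\models\mathrm{I} &\mbox{ iff }& r=e\\
r\models\phi\ast\psi &\mbox{ iff }& r=r_1\bullet r_2 \mbox{ for some } r_1\models\phi \mbox{ and } r_2\models\psi\\
r\models\phi\wand\psi &\mbox{ iff }& r\bullet r'\models\psi \mbox{ for all } r'\models\phi\\
r\models\mathbf{L}_a^s\phi &\mbox{ iff }& r'\models\phi \mbox{ whenever } r\bullet s\sim_a r'\\
r\models\mathbf{M}_a^s\phi &\mbox{ iff }& r\sim_a r'\bullet s \mbox{ and } r'\bullet s\models\phi \mbox{ for some } r'\\
r\models\CG\phi &\mbox{ iff }& r'\models\phi \mbox{ whenever } d_G(r,r')<\infty .
\end{array}
\]
\end{definition}

We put $\EG\phi=\bigwedge_{a\in G}\mathbf{L}_a^e\phi$. Then $r\models\EG^m\phi$ iff $\phi$ holds everywhere within distance $m$ of $r$.

\begin{definition}[Finitely generated model]
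Let $g_1,\ldots,g_k\in R$. For $x\in\N^k$, let $\pi(x)$ be the composition of $x_i$ copies of each $g_i$, when it is defined. The model is \emph{finitely generated} if the $g_i$ can be chosen so that $\pi$ is onto $R$. The \emph{size} of $r$ is then the least $\sum_i x_i$ with $\pi(x)=r$. The model has \emph{Presburger atoms} if each $\pi^{-1}(V(\mathrm{P}))$ is definable in Presburger arithmetic.
\end{definition}

A \emph{presentation} of such a model consists of vectors representing the local resources, and of Presburger formulae for the domain of $\pi$, for the relations $\pi(x)=\pi(y)$ and $\pi(x)\sim_a\pi(y)$, and for the atoms in use. In \ERLs, the domain and the relations are always definable (Proposition~\ref{prop:graph}).

\begin{definition}[Depth and diameter]
In a finitely generated model, $\dep_{G,\phi}(N)$ is the least $m\geq1$ such that $\EG^m\phi\rightarrow\CG\phi$ holds at every resource of size at most $N$. The number $\diam_G(N)$ is the least $m\geq1$ that bounds all finite distances $d_G(r,r')$ between resources of size at most $N$.
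\end{definition}

\begin{theorem}[Depth] \label{th:depth}
In a finitely generated model of \ERLs\ with Presburger atoms, every function $\dep_{G,\phi}(N)$ is $\Theta(1)$, $\Theta(\log N)$, or $\Theta(N^{1/j})$ for an integer $j\geq1$. The rate, including $j$, is computable from $G$, $\phi$, and a presentation.
\end{theorem}

\begin{theorem}[Diameter] \label{th:diam}
In a finitely generated model of \ERLs, every function $\diam_G(N)$ is $\Theta(1)$, $\Theta(\log N)$, or $\Theta(N)$. The rate is computable from $G$ and a presentation.
\end{theorem}

The diameter is bounded iff there is an $m$ such that $\EG^m\mathrm{P}\rightarrow\CG\mathrm{P}$ holds everywhere under every valuation. So Theorem~\ref{th:diam} decides whether the omnipotent agent, given its least relation, can be replaced by a fixed number of levels of ordinary knowledge.

\section{Some properties of finitely generated models} \label{sec:properties}

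We call the elements of $[k]=\{1,\ldots,k\}$ \emph{places}. For $v\in\R^k$, $|v|$ is the maximum norm, $\dist$ is the associated distance, and $\supp v$ is the set of places where $v$ is non-zero. Order, minimum $\wedge$, and maximum $\vee$ are taken coordinatewise. A scalar used as a vector denotes a constant vector.

A \emph{parametric formula} is a first-order formula over $\Z$ whose atoms are linear inequalities with coefficients in $\Z[t]$. The parameter $t\in\N$ is not quantified. We use the following known results.

\begin{description}
\item[(F1)] The Presburger subsets of $\N^n$ are effectively the finite unions of \emph{linear sets} $b+\N p_1+\cdots+\N p_l$, with \emph{base} $b\in\N^n$ and \emph{periods} $p_i\in\N^n$ \cite{GS66}.
\item[(F2)] Every congruence on $(\N^k,+)$ is Presburger \cite{ES69}. A formula for it can be computed from a finite set of generating pairs \cite{Tai68,LS05}.
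\item[(F3)] For every real matrix $M$, there is a constant $H$ with the following property. If the system $Mw\leq b$ is solvable over $\R$, and $w_0$ violates no inequality by more than $\varepsilon$, then some solution is within $H\varepsilon$ of $w_0$ \cite{Hof52}.
\item[(F4)] If an integer system $Mw\leq b$ in $n$ unknowns has an integer solution, then it has one with $|w|\leq(n+1)\Delta$, where $\Delta$ bounds the absolute values of the subdeterminants of $[M\;b]$ \cite[Theorem~17.1]{Sch86}. In fixed dimensions, this bound is polynomial in the entries of $M$ and linear in $1+|b|$.
\item[(F5)] If a parametric formula defines a finite set for every $t$, then the cardinality of that set is eventually a quasi-polynomial in $t$: for some modulus, it agrees for large $t$ with a polynomial on each residue class \cite{BGW17}. It is decidable whether a parametric sentence holds for all $t$ \cite{BGW17,MS25}.
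\end{description}

\begin{definition}[Local graph]
A \emph{local graph} is a symmetric Presburger relation $S$ on $\N^k$ such that $(x,y)\in S$ implies $(x+z,y+z)\in S$ for all $z\in\N^k$. We write $d$ for its path distance, and $x\approx y$ if $d(x,y)<\infty$. A \emph{class} is an equivalence class of $\approx$.
\end{definition}

\begin{lemma} \label{lem:cong}
The relation $\approx$ is a congruence, and a Presburger formula for it is computable from $S$.
\end{lemma}
\begin{proof}
Paths can be translated, so $\approx$ is a congruence. Write $S$ as a finite union of linear sets. Consider the congruence generated by the bases $(b,b')$ and the pairs $(b+p,b'+p')$, where $(p,p')$ is a period belonging to $(b,b')$. It relates $b+p$ to $b+p'$. Replacing one period at a time, we see that it contains $S$. So it equals $\approx$, and (F2) applies. \qed
\end{proof}

\begin{proposition} \label{prop:graph}
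A finitely generated model of \ERLs\ with Presburger atoms has a presentation. From a presentation, one can compute
\begin{enumerate}
\item for each $G$, a local graph in which $d(x,y)=d_G(\pi(x),\pi(y))$ if $\pi(x)$ and $\pi(y)$ are defined and distinct, $d(x,y)\leq1$ if they are equal or both undefined, and $d(x,y)=\infty$ if just one is defined;
\item for each $\phi$, a Presburger formula for $\{x : \pi(x)\models\phi\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Adjoin to $R$ an absorbing element as the value of all undefined compositions, and put it alone in its $\sim_a$-class. The result is a total monoid. By compatibility, each $\sim_a$ is a congruence on it. Now $\pi$ is a homomorphism, so its kernel and the inverse images of the $\sim_a$ are congruences on $\N^k$. They are Presburger by (F2). The complement of the original domain of $\pi$ is empty or a class of the kernel, so it is Presburger too.

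For 1, take the union of the inverse images of the $\sim_a$ with $a\in G$. Paths project along $\pi$, and chains in $R$ lift by choosing arbitrary preimages. For 2, use induction on $\phi$. Each satisfaction clause is first-order in addition, the relations of the presentation, and the relations of Lemma~\ref{lem:cong}. \qed
\end{proof}

From now on, $S$ is a fixed local graph. Constants implied by $O(\cdot)$ may depend on $S$, but not on the class or the points under consideration.

\begin{lemma} \label{lem:short}
There is a computable function $\kappa$ such that, for all $n\in\N$ and $x\in\N^k$:
\begin{enumerate}
\item if $x\approx y$ and $|y-x|\leq n$, then $d(x,y)\leq\kappa(n)$;
\item if $u\in\N^k$, $|u|\leq n$, and the class of $x$ contains some $y\geq u$, then it contains such a $y$ with $|y-x|\leq\kappa(n)$ and $d(x,y)\leq\kappa(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $v\in\Z^k$, the set of $x$ with $x+v\in\N^k$ and $x\approx x+v$ is upward closed. So is, for fixed $u$, the set of $x$ whose class contains some $y\geq u$. By Dickson's lemma, each of these sets has finitely many minimal elements. They are computable because the sets are Presburger. Find a suitable path from each minimal element by search. Its translates serve all larger elements. \qed
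\end{proof}

The next lemma says that all classes are convex up to a uniformly bounded error.

\begin{lemma} \label{lem:poly}
Every class $Q$ is within Hausdorff distance $O(1)$ of a polyhedron
\[
 \Pi_Q=\{w\in w_0+L : w\geq w_1\},
\]
where $w_0,w_1\in\N^k$, and $L$ comes from a finite list of subspaces of $\R^k$ that depends only on $S$. In particular, every convex combination of points of $Q$ is within $O(1)$ of $Q$.
\end{lemma}
\begin{proof}
We separate the places that stay small on $Q$ from those that can be made large together. See Appendix~\ref{app:poly}. \qed
\end{proof}

\section{Modelling tokens and keys with the logic \ERLs} \label{sec:modelling}

We show that two agents, $G=\{\alpha,\beta\}$, realize all the rates in Theorems~\ref{th:depth} and~\ref{th:diam}. Resources are finite multisets of tokens, written additively. Two agents with the same relation give the constant rate.

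\subsection{Exchanging tokens}

There are two kinds of token, $X$ and $Y$. Agent $\alpha$ sees only the total value, where $X$ is worth twice as much as $Y$. Agent $\beta$ sees only the number of tokens. Both relations are congruences. Let $\phi$ be $\neg\mathrm{I}\ast\neg\mathrm{I}$, which says that there are at least two tokens.

One step can at most halve the number of tokens. Conversely, a $\beta$-step followed by an $\alpha$-step turns $n$ tokens into $\lceil n/2\rceil$ tokens. Hence both $\dep_{G,\phi}(N)$ and $\diam_G(N)$ are $\Theta(\log N)$.

\subsection{A hierarchy of keys}

Fix $j\geq1$. There are fresh keys $F_0,\ldots,F_j$ and used keys $U_0,\ldots,U_{j-1}$. Using a key issues one key of the next level. Agent $\alpha$ cannot tell whether this has happened, and agent $\beta$ cannot tell a fresh key from a used one. So we take the congruences generated by
\[
 F_i\sim_\alpha U_i+F_{i+1}\qquad\mbox{and}\qquad F_i\sim_\beta U_i\qquad(0\leq i<j).
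\]
Let $n_i$ count the keys of level $i$, and let $u_i$ count the used ones. Let $\mathrm{P}$ be false exactly when $n_0=1$ and $n_j=0$.

\begin{proposition} \label{prop:keys}
In this model, $\dep_{G,\mathrm{P}}(N)=\Theta(N^{1/j})$.
\end{proposition}
\begin{proof}
A $\beta$-step preserves every $n_i$. An $\alpha$-step preserves $n_0$ and every $n_{i+1}-u_i$. So a step changes $n_{i+1}$ by at most the larger of the two values of $n_i$ at its ends. On a path of length $t$ from $F_0+NF_j$, it follows by induction that $n_i\leq t^i$ for $i<j$, and that $n_j$ falls by at most $t^j$. Reaching $\neg\mathrm{P}$ therefore requires $t\geq N^{1/j}$.

Conversely, take a resource of size at most $N$ from which $\neg\mathrm{P}$ is reachable. It has $n_0=1$. Put $t=\lceil N^{1/j}\rceil$. A $\beta$-step and an $\alpha$-step can raise $n_{i+1}$ by $n_i$, or lower $n_j$ by $\min(n_j,n_{j-1})$, without changing the other totals. We spend $2t$ steps on each level to obtain $n_i\geq t^i$ for $i=1,\ldots,j-1$. Another $2t$ steps give $n_j=0$. \qed
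\end{proof}

For $j=1$, this is a version of the electronic mail game. The distance from $F_0$ to $F_0+NF_1$ is at least $N$, which gives the linear rate in Theorem~\ref{th:diam}.

\subsection{The role of compatibility}

\begin{proposition} \label{prop:undec}
For two-agent models of ERL on $(\N^k,+)$ with Presburger relations and atoms, it is undecidable whether $\dep_{G,\mathrm{P}}$ is bounded.
\end{proposition}
\begin{proof}
Take a deterministic counter machine, and add a clock that starts at $0$ and increases at each step. Code its configurations as vectors $c\in\N^{k-1}$. The classes of $\sim_\alpha$ are the sets $\{(c,0),(c,1)\}$. Each class of $\sim_\beta$ consists of a point $(c,0)$ and all $(c',1)$ such that $c$ is the successor of $c'$. All remaining points form singleton classes. Let $\mathrm{P}$ be false only at $(c_0,0)$, where $c_0$ is initial.

A step changes the clock by at most one. So the depth is unbounded if the machine runs forever. Suppose that it halts after $T$ steps. Every configuration connected to $c_0$ leads to the same halting configuration, and does so within $T$ steps because clocks are non-negative. So the depth is bounded. \qed
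\end{proof}

\section{A metric theory for local graphs} \label{sec:metric}

We first define a family of relations, called boxes, by linear inequalities. We then show that a box yields a short path, and that a short path yields a box. Finally, we derive the possible rates of growth.

\subsection{Rules, norms, and boxes}

Fix a representation of $S$ as a finite union of linear sets with non-zero periods.

\begin{definition}[Rules]
A pair $(p,p')$ is a \emph{rule} of the class $Q$ if it is a period of one of these linear sets, whose base $(b,b')$ satisfies $b\leq q$ for some $q\in Q$. For $J\subseteq[k]$, let $\Lambda_Q(J)$ be the real span of the vectors $p'-p$, where $(p,p')$ is a rule of $Q$ with $\supp(p+p')\subseteq J$.
\end{definition}

\begin{definition}[Local norm]
For $h\in\R_{\geq0}^k$, let $h[J]=\max_{i\notin J}h_i$, with value $0$ if $J=[k]$. For $v\in\R^k$, put
\[
 \norm{v}{h}=\max_{J\subseteq[k]}\ \frac{\dist(v,\Lambda_Q(J))}{1+h[J]} .
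\]
\end{definition}

The class $Q$ will be clear from the context, and we usually omit it. The norm estimates the number of steps needed for the displacement $v$ when the stock of tokens is $h$. Any progress modulo $\Lambda(J)$ involves a base or a place outside $J$, so its speed is limited by $1+h[J]$. The triangle inequality holds, $\norm{v}{h}\leq|v|$, and
\begin{equation} \label{eq:compare}
 \mbox{if $\lambda\geq1$ and $1+h\leq\lambda(1+h')$, then $\norm{v}{h'}\leq\lambda\norm{v}{h}$.}
\end{equation}

Let $\nu$ bound $|b|$ for all bases $(b,b')$, and let $\rho$ be the total number of periods. Put $c_0=\kappa(\nu)+2$ and $c=k\rho c_0$. These constants are computable.

\begin{definition}[Box]
Let $t\geq1$ and $2\leq\sigma\leq\infty$. Write $x\nearrow_{t,\sigma}z$ if
\[
 x\approx z,\qquad \norm{z-x}{z}\leq t,\qquad\mbox{and}\qquad 1+z\leq\sigma(1+x).
\]
The last condition is void if $\sigma=\infty$. The relation $\BX_{t,\sigma}(x,y)$ holds if there are $x',y',z\in\N^k$ with
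\[
 d(x,x')\leq c,\qquad d(y,y')\leq c,\qquad x'\nearrow_{t,\sigma}z,\qquad y'\nearrow_{t,\sigma}z .
\]
\end{definition}

Boxes increase with $t$ and $\sigma$. The point $z$ represents a stock that is built up on the way from $x$ to $y$ and then dismantled.

\begin{proposition} \label{prop:def}
For integers $t\geq2$, the relations $\BX_{t,\infty}$ and $\BX_{t,t}$ are defined by existential parametric formulae that are computable from $S$.
\end{proposition}
\begin{proof}
The relations $\approx$ and $d(x,x')\leq c$ are effectively Presburger. So is the condition that the class of $z$ has a specified set of rules. By (F1), all three have existential definitions. Once the rules are specified, each $\Lambda(J)$ is a known rational subspace. Then $\dist(v,\Lambda(J))$ is the maximum of finitely many computable rational linear forms in $v$. The remaining conditions are therefore positive Boolean combinations of linear inequalities with coefficients in $\Z[t]$. \qed
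\end{proof}

\subsection{Soundness of boxes}

A rule can be applied in any available quantity at bounded cost.

\begin{lemma} \label{lem:bulk}
Let $q\in Q$, and let $(p,p')$ or $(p',p)$ be a rule of $Q$. Let $\mu,\varepsilon\geq0$ be reals with $\mu p\leq q+\varepsilon$. Then there is $q'\in Q$ with
\[
 d(q,q')\leq c_0\qquad\mbox{and}\qquad |q'-q-\mu(p'-p)|=O(1+\varepsilon).
\]
\end{lemma}
\begin{proof}
Let $(b,b')$ be a base that makes the pair a rule of $Q$. For $m\in\N$ and $z\in\N^k$, the points $b+mp+z$ and $b+mp'+z$ have a common neighbour. It is $b'+mp'+z$ if the rule is $(p,p')$, and $b'+mp+z$ otherwise.

By Lemma~\ref{lem:short}, at most $\kappa(\nu)$ steps lead from $q$ to some $\tilde q\geq b$ with $|\tilde q-q|\leq\kappa(\nu)$. Put $m=\max(0,\lfloor\mu-\varepsilon-\kappa(\nu)-\nu\rfloor)$. If $m>0$ and $p_i\geq1$, then
\[
 \tilde q_i\geq\mu p_i-\varepsilon-\kappa(\nu)\geq mp_i+\nu .
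\]
Hence $\tilde q\geq b+mp$ in all cases. Take $q'=\tilde q+m(p'-p)$. \qed
\end{proof}

\begin{lemma} \label{lem:segment}
If $x\approx y$, then $d(x,y)=O(1+\norm{y-x}{x\wedge y})$.
\end{lemma}
\begin{proof}
We cut the segment from $x$ to $y$ into equal pieces and cross each by Lemma~\ref{lem:bulk}. See Appendix~\ref{app:sound}. \qed
\end{proof}

Lemma~\ref{lem:segment} uses only the stock that is present at both ends. The next lemma, which is the key step, allows a stock that has still to be produced. The cost of producing it is an \emph{additive} logarithm.

\begin{lemma} \label{lem:climb}
If $x\nearrow_{t,\sigma}z$ and $\sigma<\infty$, then $d(x,z)=O(t+\log\sigma)$.
\end{lemma}
\begin{proof}
We raise the stock through the levels $1,2,4,\ldots$, using (F3) to choose the next point. At most $k+1$ levels cost $O(t)$ steps each, $O(\log\sigma)$ levels cost $O(1)$ steps each, and the others cost nothing. See Appendix~\ref{app:sound}. \qed
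\end{proof}

\begin{theorem}[Soundness] \label{th:sound}
If $\BX_{t,\sigma}(x,y)$ and $\sigma<\infty$, then $d(x,y)=O(t+\log\sigma)$.
\end{theorem}
\begin{proof}
We have $d(x,y)\leq2c+d(x',z)+d(y',z)$. Apply Lemma~\ref{lem:climb} twice. \qed
\end{proof}

\subsection{Completeness of boxes}

Call $J\subseteq[k]$ \emph{closed} for $Q$ if $\supp p\subseteq J$ implies $\supp p'\subseteq J$ for every rule $(p,p')$ of $Q$.

\begin{lemma} \label{lem:step}
If $(x,y)\in S$, then $\norm{y-x}{x\vee y}=O(1)$. Moreover, $1+y[J]=O(1+x[J])$ for every $J$ that is closed for the class of $x$.
\end{lemma}
\begin{proof}
Write $(x,y)=(b,b')+\sum_l m_l(p_l,p'_l)$ in one of the linear sets. Since $b\leq x$, each $(p_l,p'_l)$ is a rule of the class of $x$. For any $J$, either $\supp(p_l+p'_l)\subseteq J$, so that $p'_l-p_l\in\Lambda(J)$, or $m_l\leq(x\vee y)[J]$. This proves the first claim. If $J$ is closed and $\supp p'_l\not\subseteq J$, then $\supp p_l\not\subseteq J$, so $m_l\leq x[J]$. This proves the second. \qed
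\end{proof}

For $x\in Q$ and a place $i$, put
\[
 H_i(x)=\min\{1+x[J] : \mbox{$J$ is closed for $Q$ and $i\notin J$}\},
\]
with $\min\emptyset=\infty$. By Lemma~\ref{lem:step}, every point $q$ within $t\geq1$ steps of $x$ satisfies
\begin{equation} \label{eq:growth}
 1+q_i\leq2^{O(t)}H_i(x).
\end{equation}
Conversely, a bounded number of steps attains all the values $H_i(x)$ at once, up to a constant factor and a chosen cap.

\begin{lemma} \label{lem:fill}
For every $x\in\N^k$ and $T\geq|x|$, there is $x'$ with $d(x,x')\leq c$, $|x'|=O(1+T)$, and $\min(1+T,H_i(x))=O(1+x'_i)$ for every $i$.
\end{lemma}
\begin{proof}
We apply every rule $k$ times, each time to a fixed fraction of its available input. See Appendix~\ref{app:complete}. \qed
\end{proof}

\begin{theorem}[Completeness] \label{th:complete}
There is an integer $C\geq2$ such that, for every integer $t\geq1$, $d(x,y)\leq t$ implies $\BX_{Ct,\,C^t}(x,y)$.
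\end{theorem}
\begin{proof}
Take a path of length at most $t$ from $x$ to $y$, and let $T$ be the largest norm of its vertices. Lemma~\ref{lem:fill}, with this $T$, gives $x'$ for $x$ and $y'$ for $y$. Extend the path at both ends to a path $\gamma$ from $x'$ to $y'$ of length at most $t+2c$. The added parts have bounded length, so (F1) and (F4) allow us to choose their vertices with norm $O(1+T)$.

Let $h$ be the coordinatewise maximum of the vertices of $\gamma$. By (\ref{eq:growth}) and Lemma~\ref{lem:fill},
\[
 1+h_i\leq2^{O(t)}\min(1+T,H_i(x))\leq2^{O(t)}(1+x'_i),
\]
and the same holds for $y'$. By Lemma~\ref{lem:step} and (\ref{eq:compare}), any two vertices $q,q'$ of $\gamma$ satisfy $\norm{q-q'}{h}=O(t)$.

For each place $i$, choose a vertex of $\gamma$ whose $i$th coordinate is $h_i$. The average $\zeta$ of these $k$ vertices satisfies $h/k\leq\zeta\leq h$. Both $\norm{\zeta-x'}{h}$ and $\norm{\zeta-y'}{h}$ are $O(t)$. Lemma~\ref{lem:poly} gives $z\approx x$ with $|z-\zeta|=O(1)$. Then $1+z$ and $1+h$ agree up to a constant factor in every coordinate. By (\ref{eq:compare}), we obtain $x'\nearrow_{Ct,C^t}z$ and $y'\nearrow_{Ct,C^t}z$ for a suitable constant $C$. \qed
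\end{proof}

\subsection{Classification of the rates}

\begin{theorem}[Rates in local graphs] \label{th:rates}
Let $S$ be a local graph on $\N^k$, and let $\Gamma\subseteq\N^l\times\N^k\times\N^k$ be Presburger. Put
\[
 f(u)=\min\{d(x,y) : (u,x,y)\in\Gamma\}.
\]
Let $D(N)$ be the least $m\geq1$ that bounds all finite values $f(u)$ with $|u|\leq N$. Then $D(N)$ is $\Theta(1)$, $\Theta(\log N)$, or $\Theta(N^{1/j})$ for an integer $j\geq1$. The rate is computable from $S$ and $\Gamma$.
\end{theorem}
\begin{proof}
Implied constants may now depend on $\Gamma$. The set $W=\{u:f(u)<\infty\}$ is effectively Presburger by Lemma~\ref{lem:cong}. For integers $t\geq2$, put
\[
\begin{array}{rcl}
 X_t&=&\{u\in W : \mbox{no $(u,x,y)\in\Gamma$ satisfies $\BX_{t,\infty}(x,y)$}\},\\[2pt]
 Y_t&=&\{u\in W : \mbox{no $(u,x,y)\in\Gamma$ satisfies $\BX_{t,t}(x,y)$}\}.
\end{array}
\]
These sets decrease with $t$, and Proposition~\ref{prop:def} gives parametric formulae for them. By Theorem~\ref{th:complete}, and since $Cn\leq C^n$ for integers $n\geq1$,
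\begin{equation} \label{eq:lower}
 u\in X_t\ \Rightarrow\ D(|u|)>t/C,\qquad\quad u\in Y_t\ \Rightarrow\ D(|u|)>\log_C t .
\end{equation}
Let $u\in W\setminus X_t$. By Proposition~\ref{prop:def} and (F4), the witnesses $x,y,x',y',z$ can be chosen with norm at most $t^{O(1)}(1+|u|)$. They also witness $\BX_{t,\sigma}(x,y)$ for $\sigma=2+|z|$. So Theorem~\ref{th:sound} gives
\begin{equation} \label{eq:upper}
 u\in W\setminus X_t\ \Rightarrow\ f(u)=O(t+\log(2+|u|)).
\end{equation}

\emph{Case 1: every $X_t$ is non-empty.} Let $m(t)$ be the least norm of an element of $X_t$. It is the cardinality of
\[
 \{n\in\N : \mbox{every $u\in X_t$ has $|u|>n$}\},
\]
so it is eventually a quasi-polynomial by (F5). It is non-decreasing, and it is unbounded by (\ref{eq:lower}). Its constituent polynomials therefore have a common degree $j\geq1$, and $m(t)=\Theta(t^j)$. Now $D(m(t))>t/C$ by (\ref{eq:lower}), and $D(m(t)-1)=O(t)$ for large $t$ by (\ref{eq:upper}). As $D$ is non-decreasing, $D(N)=\Theta(N^{1/j})$.

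\emph{Case 2: some $X_t$ is empty, and every $Y_t$ is non-empty.} Applying (\ref{eq:upper}) with a fixed $t$ gives $D(N)=O(\log N)$. As in Case~1, (F5) shows that $Y_t$ has an element of norm $t^{O(1)}$. So (\ref{eq:lower}) gives $D(N)=\Omega(\log N)$.

\emph{Case 3: some $Y_t$ is empty.} Then $D$ is bounded, by Theorem~\ref{th:sound}.

By (F5), we can decide which case holds. In Case~1, we search for integers $j,B\geq1$ such that $t^j\leq B(1+m(t))$ and $m(t)\leq Bt^j$ for all $t\geq2$. Each test is decidable by (F5). The search terminates, and it can succeed only with the correct $j$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:depth}]
Take the local graph of Proposition~\ref{prop:graph}. Let $\Gamma$ consist of the triples $(x,x,y)$ such that $\pi(x)$ and $\pi(y)$ are defined and $\pi(y)\models\neg\phi$. Then $f(x)$ is the distance from $\pi(x)$ to the nearest resource at which $\phi$ fails. So $\EG^m\phi\rightarrow\CG\phi$ fails at $\pi(x)$ exactly when $m<f(x)<\infty$. Hence $D(\lfloor N/k\rfloor)\leq\dep_{G,\phi}(N)\leq D(N)$, and Theorem~\ref{th:rates} applies. \qed
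\end{proof}

\begin{proof}[of Theorem~\ref{th:diam}]
The atoms play no part, so Proposition~\ref{prop:graph} applies. It suffices to treat the function $D$ of Theorem~\ref{th:rates} for $f(x,y)=d(x,y)$. By that theorem, we need only show that $D(N)=o(N)$ implies $D(N)=O(\log N)$. So assume $D(N)=o(N)$.

We claim that, if $x,y\in Q$ and $q[J]\leq m$ for all $q\in Q$, then
\begin{equation} \label{eq:fast}
 \dist(y-x,\Lambda_Q(J))=O(1+m).
\end{equation}
Fix $J$ and the set of rules of $Q$, for which there are finitely many choices. The triples $(x,y,m)$ in question form a Presburger set. Consider one of its linear sets, and a period $(\xi,\eta,n)$ with $\eta-\xi\notin\Lambda(J)$. Suppose that $n=0$. Adding this period $N$ times to the base gives a pair of norm $O(N)$ whose difference is at distance $\Omega(N)$ from $\Lambda(J)$, while $m$ stays fixed. By Lemma~\ref{lem:step}, each step in the class of that pair makes progress $O(1+m)$ modulo $\Lambda(J)$. So $D(N)=\Omega(N)$, contrary to our assumption. Hence every such period has $n\geq1$ and is used at most $m$ times. This proves (\ref{eq:fast}).

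Now let $x,y\in Q$ have norm at most $N$, where $N\geq2$. Put $M_i=\sup_{q\in Q}q_i$. For each $i$, some point of $Q$ has $i$th coordinate at least $\min(N,M_i)$. By Lemma~\ref{lem:cong}, (F1), and (F4), we can choose it with norm $O(N)$. Averaging these points and applying Lemma~\ref{lem:poly}, we obtain $z\in Q$ with $|z|=O(N)$ and $\min(N,M_i)=O(1+z_i)$ for all $i$.

Consider any $J$. If $M_i\geq N$ for some $i\notin J$, then $|z-x|=O(1+z[J])$. Otherwise, (\ref{eq:fast}) applies to $x$ and $z$ with $m=O(1+z[J])$. Thus $\norm{z-x}{z}=O(1)$. Lemma~\ref{lem:climb}, with $\sigma=2+|z|$, gives $d(x,z)=O(\log N)$. The same argument applies to $y$. \qed
\end{proof}

Theorem~\ref{th:rates} does not require the edges to come from equivalence relations. Call a Petri net \emph{reversible} if the reverse of each transition is again a transition. A \emph{parallel step} fires a multiset of transitions whose inputs are simultaneously present. If the transitions are divided among threads, then a \emph{context} is any run of a single thread, as in \cite{QR05}.

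\begin{corollary}
Fix a reversible Petri net and a Presburger set $Y$ of markings. Consider the least number of parallel steps needed to reach $Y$, in the worst case over the markings with at most $N$ tokens that can reach $Y$. This number is $O(1)$, $\Theta(\log N)$, or $\Theta(N^{1/j})$ for an integer $j\geq1$, and the rate is computable. The same holds for the number of contexts, provided that each thread is reversible.
\end{corollary}
\begin{proof}
Parallel steps form a local graph. So do contexts, by (F2). Apply Theorem~\ref{th:rates} with $\Gamma=\{(x,x,y):y\in Y\}$. \qed
\end{proof}

\section{Conclusions} \label{sec:conclusions}

In finitely generated models with Presburger atoms, compatibility forces the levels of knowledge to converge to common knowledge at one of a discrete and computable family of rates. The proof also accounts for the rates. Rules that can be applied in bulk give constant depth. Stocks that can be doubled at bounded cost give logarithms, and stocks that limit the production of other stocks give roots.

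Two questions remain. We have given no complexity bound for computing the rate. We have also used the symmetry of indistinguishability throughout, so the corresponding problem for compatible preorders is not settled here.

\appendix

\section{Classes and polyhedra} \label{app:poly}

The separation of small and large places by successive thresholds follows an idea of Rackoff \cite{Rac78} and Leroux \cite{Ler13}.

\begin{proof}[of Lemma~\ref{lem:poly}]
For a partition $[k]=B\cup U$, write vectors as pairs $(s,u)$ with $s\in\N^B$ and $u\in\N^U$. Put
\[
 L(B,s)=\{u'-u : (s,u)\approx(s,u')\}\subseteq\Z^U .
\]
This is a group, because $\approx$ is symmetric, transitive, and preserved by translation. Choose a basis $v_1,\ldots,v_n$ of it, and put $\delta=\sum_l|v_l|$. By translation, there is $\theta_0$ such that $(s,u)\approx(s,u\pm v_l)$ for all $u\geq\theta_0$ and all $l$.

Suppose that $u,u'\geq\theta_0+\delta$ and $u'-u=\sum_l m_lv_l$ with integers $m_l$. As $\tau$ runs from $0$ to $1$, round each $\tau m_l$ towards zero, and update the rounded coefficients one at a time. This gives a walk from $u$ to $u'$, with steps $\pm v_l$, that stays within $\delta$ of the segment between them. Hence $(s,u)\approx(s,u')$. Also, every point of the real span of $L(B,s)$ is within $\delta$ of $L(B,s)$.

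For $K\in\N$, let $\theta(K)\geq1$ be an integer that bounds $\theta_0+2\delta$ for all $B$ and all $s\in\{0,\ldots,K\}^B$. Define
\[
 K_0=0,\qquad K_{r+1}=K_r+\theta(K_r)+\kappa\bigl(K_r+\theta(K_r)\bigr).
\]
Let $Q$ be a class, and put $M_i=\sup_{q\in Q}q_i$. One of the $k+1$ intervals $(K_r,K_{r+1}]$, for $0\leq r\leq k$, contains no $M_i$. Fix it, and put
\[
 B=\{i:M_i\leq K_r\},\quad U=[k]\setminus B,\quad \theta=\theta(K_r),\quad \bar\kappa=\kappa(K_r+\theta).
\]

Some point of $Q$ is at least $\theta$ on all of $U$. Indeed, suppose that some point of $Q$ is at least $\theta$ on $J\subseteq U$, and let $i\in U\setminus J$. Take $q\in Q$ with $q_i>K_{r+1}$. By Lemma~\ref{lem:short}, some point of $Q$ within $\bar\kappa$ of $q$ is at least $\theta$ on $J$. It is still at least $\theta$ at $i$. The claim follows by induction on $J$.

Among the points of $Q$ that are at least $\theta$ on $U$, choose $(s,u_0)$ with $s$ maximal in the product order. This is possible because $s\leq K_r$. Put
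\[
 \Pi_Q=\{(s,u) : u\in u_0+\mathrm{span}_{\R}L(B,s),\ u\geq\theta\}.
\]
Only finitely many pairs $(B,s)$ can arise, so $\Pi_Q$ has the stated form.

If $(s,u)\in\Pi_Q$, then some $u'\in u_0+L(B,s)$ is within $\delta$ of $u$. We have $u'\geq\theta_0+\delta$, so $(s,u')\in Q$. Conversely, let $q\in Q$. By Lemma~\ref{lem:short}, some $(s',u')\in Q$ within $\bar\kappa$ of $q$ satisfies $s'\geq s$ and $u'\geq\theta$. Maximality gives $s'=s$. Hence $u'-u_0\in L(B,s)$ and $(s',u')\in\Pi_Q$. Both $\delta$ and $\bar\kappa$ take only finitely many values as $Q$ varies. \qed
\end{proof}

\section{Soundness: proofs of lemmas} \label{app:sound}

\begin{proof}[of Lemma~\ref{lem:segment}]
Put $v=y-x$, $h=x\wedge y$, and $t=1+\norm{v}{h}$. Number the places so that $h_1\leq\cdots\leq h_k$, and set $h_0=0$. For $0\leq n\leq k$, let $J_n=\{n+1,\ldots,k\}$, so that $h[J_n]=h_n$. Choose $\lambda_n\in\Lambda(J_n)$ with $|v-\lambda_n|\leq t(1+h_n)$. Since $\lambda_k=0$,
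\[
 v=(v-\lambda_0)+\sum_{n=1}^k(\lambda_{n-1}-\lambda_n).
\]
The $n$th summand lies in $\Lambda(J_{n-1})$ and has norm at most $2t(1+h_n)$. It is therefore a combination of the vectors that span $\Lambda(J_{n-1})$, with coefficients $O(t(1+h_n))$. The constant is uniform because there are only finitely many spanning sets. Moreover, $h_i\geq h_n$ for all $i\in J_{n-1}$. Collecting terms, we obtain reals $\mu_l$, one for each rule $(p_l,p'_l)$, and an integer $M$ with $t\leq M=O(t)$, such that
\begin{equation} \label{eq:slice}
 \Bigl|v-\sum_l\mu_l(p'_l-p_l)\Bigr|\leq t\qquad\mbox{and}\qquad \sum_l\frac{|\mu_l|}{M}(p_l+p'_l)\leq1+h .
\end{equation}

For $0\leq m\leq M$, the point $\xi_m=x+(m/M)v$ is at least $h$. By Lemma~\ref{lem:poly}, there is $q_m\approx x$ within $O(1)$ of $\xi_m$. We take $q_0=x$ and $q_M=y$. It suffices to show that $d(q_m,q_{m+1})=O(1)$.

Starting at $q_m$, apply Lemma~\ref{lem:bulk} once for each rule, with quantity $|\mu_l|/M$ and in the direction given by the sign of $\mu_l$. Inductively, before the $l$th application the current point is within $O(1)$ of
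\[
 \xi_m+\sum_{l'<l}\frac{\mu_{l'}}{M}(p'_{l'}-p_{l'}).
\]
By (\ref{eq:slice}), this vector is at least $(|\mu_l|/M)(p_l+p'_l)-1$. So the lemma applies with $\varepsilon=O(1)$. There are at most $\rho$ applications, so the errors stay bounded. Since $t/M\leq1$, the final point is within $O(1)$ of $\xi_{m+1}$, and hence of $q_{m+1}$. By Lemma~\ref{lem:short}, another $O(1)$ steps reach $q_{m+1}$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:climb}]
Let $Q$ be the class of $x$. Choose $\bar x,\bar z\in\Pi_Q$ within $O(1)$ of $x$ and $z$, respectively. For $r\geq0$, put
\[
 J_r=\{i:1+z_i\geq2^r\},\qquad g_r=\bar z\wedge(\bar x\vee2^r),
\]
\[
 \Pi_r=\{w\in\Pi_Q : w-\bar z\in\Lambda(J_r),\ w\geq g_r\}.
\]
These polyhedra decrease with $r$ and all contain $\bar z$. For large $r$, we have $J_r=\emptyset$ and $\Pi_r=\{\bar z\}$. Their constraint matrices can be taken from a finite list that depends only on $S$. So (F3) applies to all of them with one constant.

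Put $w_{-1}=\bar x$, and let $w_r$ be a point of $\Pi_r$ nearest to $w_{r-1}$. The point $w_{r-1}$ lies in $\Pi_Q$ and satisfies $w_{r-1}\geq g_r-2^r$. Call $r$ \emph{critical} if $r=0$ or $J_r\neq J_{r-1}$. There are at most $k+1$ critical indices.

\emph{Non-critical indices.} Here $w_{r-1}$ already satisfies the subspace constraint of $\Pi_r$. So (F3) gives
\begin{equation} \label{eq:noncrit}
 |w_r-w_{r-1}|=O(2^r).
\end{equation}
Moreover, $w_r=w_{r-1}$ unless $g_r\neq g_{r-1}$. In that case, some place $i$ has $\bar x_i<2^r<2\bar z_i$. Then $1+x_i=O(2^r)$ and $2^r=O(1+z_i)=O(\sigma(1+x_i))$. For each $i$, this allows $O(\log\sigma)$ values of $r$. So the point moves at only $O(\log\sigma)$ non-critical indices.

\emph{Critical indices.} Since $1+z[J_r]\leq2^r$, the hypothesis gives $\dist(z-x,\Lambda(J_r))\leq t2^r$. So (F3) gives
\begin{equation} \label{eq:crit}
 |w_r-w_{r-1}|=O\bigl(t2^r+|w_{r-1}-\bar x|\bigr).
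\end{equation}
Consider a bound of the form $|w_r-\bar x|\leq Bt2^r$. If $B$ is at least twice the constant in (\ref{eq:noncrit}), then a non-critical index preserves this bound. By (\ref{eq:crit}), a critical index preserves it after $B$ is multiplied by a constant. This happens at most $k+1$ times. Hence $|w_r-\bar x|=O(t2^r)$ for all $r$, and $|w_r-w_{r-1}|=O(t2^r)$ at critical indices.

\emph{Counting steps.} Choose $q_r\in Q$ within $O(1)$ of $w_r$, with $q_{-1}=x$, and with $q_r=q_{r-1}$ whenever $w_r=w_{r-1}$. Put $h=q_{r-1}\wedge q_r$. We claim that
\[
 \norm{w_r-w_{r-1}}{h}=O\bigl(2^{-r}|w_r-w_{r-1}|\bigr).
\]
This is immediate for $r=0$. For $r\geq1$, both $w_{r-1}$ and $w_r$ lie in $\Pi_{r-1}$. So their difference lies in $\Lambda(J_{r-1})$, and both are at least $2^{r-1}-O(1)$ on $J_{r-1}$. A set $J\supseteq J_{r-1}$ contributes $0$ to the norm. Any other $J$ omits a place of $J_{r-1}$, so $2^r=O(1+h[J])$. This proves the claim.

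Lemma~\ref{lem:segment} now gives $d(q_{r-1},q_r)=O(1+2^{-r}|w_r-w_{r-1}|)$. The critical indices therefore cost $O(t)$ steps in total, and the others cost $O(\log\sigma)$. For large $r$, the point $q_r$ is within $O(1)$ of $z$, and Lemma~\ref{lem:short} completes the path. \qed
\end{proof}

\section{Completeness: proof of Lemma~\ref{lem:fill}} \label{app:complete}

\begin{proof}
Let $n\geq1$ bound $|p|$ for all periods $(p,p')$. Starting at $x$, make $k$ passes through the rules of its class. At the current point $q$, apply Lemma~\ref{lem:bulk} to the current rule $(p,p')$, with $\varepsilon=0$ and
\[
 \mu=\frac1{2n}\min\bigl(\{T\}\cup\{q_i:i\in\supp p\}\bigr).
\]
Let $x'$ be the final point. There are at most $k\rho$ applications, so $d(x,x')\leq c$ and $|x'|=O(1+T)$.

In each application, $\mu p\leq q/2$. So the new point satisfies $q'\geq q/2+\mu p'-O(1)$. Since also $q'\geq0$, we obtain
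\begin{equation} \label{eq:keep}
 1+q_i+\mu p'_i=O(1+q'_i)\qquad\mbox{for every place $i$.}
\end{equation}

Fix a place $i$, and put $\ell=\min(1+T,H_i(x))$. Let $J_0=\{i':1+x_{i'}\geq\ell\}$. Obtain $J_{r+1}$ from $J_r$ by adding $\supp p'$ for every rule $(p,p')$ with $\supp p\subseteq J_r$. Then $J_k$ is closed. If $i\notin J_k$, we would have $H_i(x)\leq1+x[J_k]<\ell$, which is impossible. So $i\in J_k$.

We show by induction on $r\leq k$ that, from the end of pass $r$ onwards, $\ell=O(1+q_{i'})$ for every $i'\in J_r$. For $r=0$, this follows from the definition of $J_0$ and (\ref{eq:keep}). During pass $r+1$, each rule with $\supp p\subseteq J_r$ is applied with $\ell=O(1+\mu)$, by the induction hypothesis and because $\ell\leq1+T$. By (\ref{eq:keep}), the bound then holds on $\supp p'$, and it survives the boundedly many later applications. Taking $r=k$ gives $\ell=O(1+x'_i)$. \qed
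\end{proof}

\end{document}
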